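# Local Dominance and the Gibbard–Satterthwaite Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manipulator in the Gibbard–Satterthwaite theorem knows every other ballot. In the local-dominance model of Meir, Lev and Rosenschein she knows only a poll, in which any $r$ ballots may be wrong, and she lies only if this cannot hurt her. We ask whether a voting rule can use this uncertainty to keep $n$ voters truthful.

We fix the number of candidates and consider anonymous, monotone rules that respect near-unanimous opinion about at least three of them. We prove that if near-ties are rare under such a rule, then some manipulation remains safe for $r$ linear in $n$. Moreover, for every $r$ up to a constant fraction of $n$, local-dominance moves can change the winner in a $\Theta((r+1)/n)$ share of the anonymous profiles. In this range, uncertainty multiplies the opportunities for strategic voting. Near-ties are rare under the usual rules, and under every monotone rule that satisfies positive involvement.

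With three or four candidates, a manipulation that is safe at linear radius exists without any assumption on ties. With five this is false: under one rule in our class, truthful voting is always an equilibrium once $r\ge2$. With at least 75 candidates and enough voters, even a monotone rule that always elects from the Smith set can make every manipulation backfire within a distance independent of $n$.

*Keywords:* Local dominance, Strict uncertainty, Strategyproofness, Monotonicity

## 1. Introduction

A common reply to the Gibbard–Satterthwaite theorem is that voters know too little to exploit it. The theorem supplies a profile at which a lie pays, but the same lie may be harmful if a single other ballot is different. A cautious voter with an imprecise poll might then never lie.

Meir, Lev and Rosenschein (2014) gave a model of such a voter. She regards every state within distance $r$ of the poll as possible. She abandons her ballot only for one that *locally dominates* it, meaning that it is never worse in those states and is sometimes better. Their analysis concerns Plurality. They leave other rules open, and suggest that understanding the effect of uncertainty may help in designing better voting mechanisms. The first design question is whether some reasonable rule makes truthful voting an equilibrium at every profile.

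The two extreme cases are known. For $r=0$ the answer is no, by Gibbard (1973) and Satterthwaite (1975). For a voter with no information the answer is yes: Borda and all Condorcet-consistent rules will do (Conitzer et al., 2011). This paper is about the range in between.

**Safe manipulation.** Call a manipulation *$r$-safe* if it pays when the poll is exact, and does no harm however $r$ of the other ballots are changed.

**Example 1.** Three candidates compete under Borda, with alphabetical tie-breaking. A voter with preference $a\succ b\succ c$ sees a poll of 49 ballots $abc$ and 51 ballots $bac$. Her true ballot elects $b$, while the ballot $acb$ elects $a$. The lie can hurt her only by electing $c$, which requires more than 50 errors in the poll. Her manipulation is 50-safe.

The lie is safe because only two candidates are in the race. A designer might try to keep a third candidate within reach wherever a lie pays. We study when this can be done.

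**Our contribution.** Throughout, the number $m$ of candidates is fixed and voters know the size $n$ of the electorate. We study *admissible* rules. These are anonymous and monotone, and have three candidates about whom a near-unanimous electorate gets its way.

1. An admissible rule with rare near-ties has an $r$-safe manipulation with $r=\Omega(n)$. For all $r$ up to a constant fraction of $n$, truthful voting fails to be an equilibrium in a $\Theta((r+1)/n)$ share of the states. Local-dominance moves can change the winner in a share of the same order (Theorem 4, Corollary 5). The condition on ties follows from positive involvement, and also from $m=3$ (Proposition 6).
2. For $m=3$ and $m=4$, *every* admissible rule has an $r$-safe manipulation with $r=\Omega(n)$ (Theorems 8 and 9). With three candidates and the mutual majority criterion, one can take $r=\lfloor (n-3)/18\rfloor$.
3. Four is the exact limit. For every $m\ge5$, some admissible rule makes truthful voting an equilibrium for all $r\ge2$ (Proposition 10). For $m\ge75$ and large $n$, safe manipulation at a constant radius can be avoided even by a monotone rule that always elects from the Smith set (Theorem 11).

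## 2. Desiderata for Voting Rules

All rules in this paper elect a single winner deterministically.

### 2.1 Basic criteria

**Anonymity.** The winner depends only on how many voters cast each ballot.

**Monotonicity.** To *raise* $x$ is to move it up in some ballots, keeping the order of the other candidates. If $x$ wins and is raised, then $x$ still wins.

**Three serious candidates.** Let $0<\varepsilon<1/2$. A triple $\{a,b,c\}$ is *$\varepsilon$-serious* if the following holds for every nonempty $X\subseteq\{a,b,c\}$. Whenever all but at most $\varepsilon n$ ballots rank all members of $X$ above all other candidates, the winner belongs to $X$.

This replaces the requirement in the Gibbard–Satterthwaite theorem that at least three candidates can win. The mutual majority criterion makes every triple $\varepsilon$-serious for every $\varepsilon<1/2$.

A rule is *$\varepsilon$-admissible* if it is anonymous and monotone and has an $\varepsilon$-serious triple.

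### 2.2 Criteria for growing electorates

These criteria concern a sequence $(f_n)$, with one rule for each number of voters.

**Rare ties.** Let $\tau_f(r)$ be the fraction of anonymous profiles at which changing at most $r$ ballots can change the winner. The sequence has *rare ties* if there is a constant $K$ with $\tau_{f_n}(r)\le Kr/n$ for all $r$ and $n$.

**Positive involvement.** If $x$ wins and a ballot ranking $x$ first is added, then $x$ still wins.

Plurality, Borda, Copeland, maximin, Kemeny and voting trees, with ties broken by a fixed order of the candidates, are $\varepsilon$-admissible for some $\varepsilon$ depending only on $m$. All of them have rare ties, by Proposition 6.

## 3. Literature Review

### 3.1 Complete information

Quantitative forms of the Gibbard–Satterthwaite theorem show that manipulable profiles are not too scarce (Friedgut et al., 2011; Isaksson et al., 2012; Mossel and Rácz, 2015). They need neither anonymity nor monotonicity, but they do not show that the lie is harmless at nearby profiles. From Gibbard and from Friedgut et al. we borrow the plan of extracting pairwise contests from a rule and arranging them in a cycle.

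Slinko and White (2014) use the word "safe" differently. Their voter knows all preferences, but not how many like-minded voters will join her lie.

### 3.2 Voting under uncertainty

**Dominance.** Conitzer et al. (2011) define dominating manipulations for arbitrary information sets, and propose limiting voters' information as a defence. Reijngoud and Endriss (2012) and Endriss et al. (2016) study polls that reveal an exact statistic, such as the winner or the scores.

Distance-based information sets are due to Meir et al. (2014). Meir (2015) and Lev et al. (2019) extend their convergence results for particular rules. Anand and Dey (2019) study the complexity of manipulation under a related distance.

**Known and unknown voters.** Hartman et al. (2025) define the *RAT-degree* of a rule as the least number of other ballots that a voter must know in order to have a dominating manipulation. The impossibility result closest to ours is that of Yoshimura (2026): every anonymous, unanimous, monotone *tops-only* rule has RAT-degree at most $\lceil n/2\rceil$.

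In that model the unknown voters form a fixed set, whereas here any $r$ ballots may be wrong. An $r$-safe manipulation implies RAT-degree at most $n-1-r$. Our results therefore give RAT-degree $n-\Omega(n)$ for the rules they cover, which may use full rankings, though with a weaker constant than Yoshimura's.

**Probabilistic beliefs.** Carroll (2013) bounds from below the expected gain from lying under anonymous rules that satisfy efficiency and regularity conditions. An expected gain allows losses in some states, so it does not give dominance. The idea of extracting randomness from the ballots, which we use in Section 5.4, appears in Carroll's work and in the modular rule of Yoshimura. Our concern is whether it is compatible with monotonicity.

## 4. The Formal Model

**Basic notations.** A *ballot* is a linear order of the $m$ candidates. A *state* $s$ gives the number $s(B)$ of copies of each ballot $B$, and $\Sigma_n$ is the set of states with $n$ ballots. Thus $|\Sigma_n|=\binom{n+m!-1}{m!-1}$. A rule $f$ maps $\Sigma_n$ to the candidates. We write $s+B$ for $s$ with one more copy of $B$, and $s_{xy}$ for the number of ballots in $s$ that rank $x$ above $y$.

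The *distance* between two states of equal size is $\frac12\|s-t\|_1$, the number of ballots that must be changed to turn one into the other. This is the Earth Mover distance, which Meir et al. single out as suitable for rules other than Plurality. The set of *possible winners* is
$$W(s,r)=\{f(s') : s' \text{ is within distance } r \text{ of } s\}.$$
So $\tau_f(r)$ is the fraction of $s\in\Sigma_n$ with $|W(s,r)|\ge2$. The radius $r$ is always a nonnegative integer.

### 4.1 Local dominance

Consider a voter with true preference $B$, whose poll of the other voters is $t\in\Sigma_{n-1}$.

**Definition 1.** A ballot $B'$ *$r$-dominates* $B$ at $t$ if $f(t'+B')\succeq_B f(t'+B)$ for every $t'$ within distance $r$ of $t$, with strict preference for at least one such $t'$. A truthful state $s$ is an *$r$-equilibrium* if no ballot $B$ present in $s$ is $r$-dominated at $s-B$.

**Definition 2.** The triple $(t,B,B')$ is an *$r$-safe manipulation* if $B'$ $r$-dominates $B$ at $t$ and $f(t+B')\succ_B f(t+B)$.

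An $r$-safe manipulation is also safe at every smaller radius. By the triangle inequality, if $(t,B,B')$ is $2r$-safe then $B'$ $r$-dominates $B$ at every poll within distance $r$ of $t$.

### 4.2 Measuring strategic activity

In a *local-dominance move*, a voter who is still truthful switches to a ballot that $r$-dominates her true one at the current state of the others.

Let $\nu_f(r)$ be the fraction of truthful states in $\Sigma_n$ that are not $r$-equilibria. Let $\mu_f(r)$ be the fraction from which some sequence of local-dominance moves changes the winner. A move at $s$ requires two different winners within distance $r+1$ of $s$. Hence
$$\mu_f(r)\le\nu_f(r)\le\tau_f(r+1).\tag{1}$$

## 5. Manipulation by Uncertain Voters

The argument runs as follows. In a two-way race, a monotone rule that pays any attention to how a contender compares with an outsider can be manipulated safely. A rule that avoids this must settle such races by pairwise thresholds. The thresholds form a cycle at many states, and none of those states can have a clear winner.

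### 5.1 Possible winners and two-way races

**Lemma 1.** *Let $f$ be monotone. If $z\in W(s,r)$ and $s'$ is obtained from $s$ by raising $z$, then $z\in W(s',r)$.*

*Proof.* Label the voters, and change at most $r$ ballots of $s$ so that $z$ wins. Raise $z$ in the remaining ballots as in $s'$. Then $z$ still wins, and the resulting state is within distance $r$ of $s'$. ∎

**Lemma 2.** *Let $f$ be monotone. Let $B'$ be obtained from $B$ by moving $x$ up one place, past $z$, and let $y\ne x,z$. Suppose that $W(t+B,r)$ and $W(t+B',r)$ are contained in $\{x,y\}$, and that $f(t+B)\ne f(t+B')$. Then $(t,B,B')$ is an $r$-safe manipulation if $x\succ_B y$, and $(t,B',B)$ is one otherwise.*

*Proof.* At any $t'$ within distance $r$ of $t$, both ballots elect $x$ or $y$. By monotonicity, replacing $B$ by $B'$ either has no effect or changes the winner from $y$ to $x$. At $t$ it does the latter. The two ballots agree on $x$ versus $y$. If they prefer $x$, a voter of type $B$ gains safely by reporting $B'$. If they prefer $y$, a voter of type $B'$ gains safely by reporting $B$. ∎

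**Thresholds.** Let $f$ be $\varepsilon$-admissible with serious triple $\{a,b,c\}$, and let $x,y,z$ denote these three candidates in any order. The *plain* ballot $xyz$ ranks them on top in this order, followed by the other candidates in a fixed order.

Fix a *background* $\pi\in\Sigma_k$ of arbitrary ballots, where $k\le\varepsilon n$, and put $N=n-k$. At the state
$$\pi+j\cdot xyz+(N-j)\cdot yxz$$
the winner is $x$ or $y$. It is $y$ for $j=0$ and $x$ for $j=N$. By monotonicity there is an integer $\theta_{xy}=\theta_{xy}(\pi)$ such that $x$ wins exactly when $j\ge\theta_{xy}$. Consequently
$$\theta_{xy}+\theta_{yx}=N+1.\tag{2}$$

**Lemma 3.** *Suppose that $k+r\le\varepsilon n$, that $\sigma$ consists of $N$ plain ballots, and that $z\notin W(\pi+\sigma,r)$. Lower $z$ to third place in all ballots of $\sigma$, one adjacent swap at a time. Every swap that changes the winner gives an $r$-safe manipulation between the two ballots involved. If no swap changes the winner, then $f(\pi+\sigma)$ is $x$ when $\sigma_{xy}\ge\theta_{xy}$, and $y$ otherwise.*

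*Proof.* By Lemma 1, $z$ is not a possible winner anywhere along the way. A state within distance $r$ of the path has at most $k+r$ ballots that are not plain, so its winner is in $\{a,b,c\}$. Thus only $x$ and $y$ are possible winners, and Lemma 2 applies to every swap. The winner at the end of the path is given by the definition of $\theta_{xy}$. ∎

### 5.2 Any number of candidates

**Theorem 4.** *For every $m\ge3$ and $\varepsilon$ there is $\delta>0$ with the following property. Let $r+1\le\delta n$, and let $f$ be an $\varepsilon$-admissible rule with $\tau_f(2r)<\delta$. Then $f$ has a $2r$-safe manipulation, and*
$$\mu_f(r)\ge\delta\,\frac{r+1}{n}.$$

*Proof.* Put $k=\lfloor\varepsilon n/4\rfloor$ and $N=n-k$. Taking $\delta$ small ensures that $k\ge1$ and $m!\,r\le k/2$. Then $k\ge\varepsilon n/8$, $N\ge7k$ and $k+2r\le\varepsilon n$.

Let $\Pi$ be the set of backgrounds in $\Sigma_k$ that contain at least $r$ copies of every ballot. Then
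$$|\Pi|=|\Sigma_{k-m!r}|\ge\delta_1|\Sigma_n|,\qquad\text{where }\delta_1=(\varepsilon/16)^{m!-1}.$$

*Step 1: every background extends to a cycle.* Fix $\pi\in\Pi$. By (2), one of the two cyclic orders $(x,y,z)$ of the serious triple satisfies
$$\theta_{xy}+\theta_{yz}+\theta_{zx}\le\tfrac32(N+1).$$
Put $u_1=N-\theta_{zx}$, $u_2=N-\theta_{xy}$ and $u_3=N-\theta_{yz}$. Since $2k\le\varepsilon n$, seriousness gives $u_i\ge k$ for each $i$. Also $u_1+u_2+u_3\ge\frac32(N-1)\ge N+2k$.

Let $\alpha$ be the largest multiple of $k$ not exceeding $u_1$. Let $\beta$ be the largest multiple of $k$ not exceeding $\min(u_2,N-\alpha)$, and let $\gamma=N-\alpha-\beta$. If the minimum is $N-\alpha$, then $\gamma<k\le u_3$. Otherwise $\gamma<N-u_1-u_2+2k\le u_3$. Therefore
$$\sigma=\alpha\cdot xyz+\beta\cdot yzx+\gamma\cdot zxy$$
satisfies
$$\sigma_{xy}\ge\theta_{xy}(\pi),\qquad\sigma_{yz}\ge\theta_{yz}(\pi),\qquad\sigma_{zx}\ge\theta_{zx}(\pi).\tag{3}$$

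*Step 2: many cycles have a clear winner.* As $\pi$ varies, Step 1 produces at most $G=2(8/\varepsilon+1)^2$ different states $\sigma$. Fix one that satisfies (3) for at least $\delta_1|\Sigma_n|/G$ backgrounds. The map $\pi\mapsto\pi+\sigma$ is injective. So if $\delta\le\delta_1/(2G)$, at least $\delta_1|\Sigma_n|/(2G)$ of these backgrounds have $|W(\pi+\sigma,2r)|=1$. At least a third of those share the same winner. After rotating the names, this winner is $x$.

*Step 3: each such cycle yields a safe manipulation.* For these backgrounds $y\notin W(\pi+\sigma,2r)$. Lower $y$ in three runs of swaps:

- $\alpha$ swaps $xyz\to xzy$;
- $\beta$ swaps $yzx\to zyx$;
- $\beta$ swaps $zyx\to zxy$.

At the end $z$ wins, because $\sigma_{zx}\ge\theta_{zx}$. Some swap therefore changes the winner, and Lemma 3 gives a $2r$-safe manipulation $(t,B,B')$. By Lemma 2, the ordered pair $(B,B')$ is determined by the run. Keep the backgrounds for which the swap lies in the most popular run. At least $\delta_1|\Sigma_n|/(18G)$ remain.

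Say that two states of $\Sigma_{n-1}$ lie on the same *line* if they agree on all ballots other than $B$ and $B'$. Outside these two coordinates, $t-\pi$ is the same for all remaining backgrounds. So at most $k+1\le n$ backgrounds lead to any one line. Hence at least $\delta_1|\Sigma_n|/(18Gn)$ lines contain such a $t$.

*Step 4: each line contributes $r+1$ states.* Choose one such $t$ on each of these lines. It contains its background, so it has at least $r$ copies of $B'$. For $j=0,\dots,r$, consider the truthful state
$$s_j=t+B+j(B-B').$$
Let $j+1$ voters of type $B$ switch to $B'$, one after another. Their polls are $t+i(B-B')$ for $i=j,\dots,0$. All are within distance $r$ of $t$, so every switch is a local-dominance move. Every switch weakly improves the winner according to $B$, and the last one improves it strictly. Thus the winner changes.

The states $s_j$ are distinct over all $j$ and all lines. The theorem follows on taking $\delta\le\delta_1/(18G)$. ∎

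**Corollary 5.** *Let $(f_n)$ be $\varepsilon$-admissible rules on $m\ge3$ candidates, with rare ties. There is $\delta'>0$ such that whenever $r+1\le\delta'n$, the rule $f_n$ has an $r$-safe manipulation, and both $\mu_{f_n}(r)$ and $\nu_{f_n}(r)$ are $\Theta((r+1)/n)$. All constants depend only on $m$, $\varepsilon$ and $K$.*

*Proof.* For small $\delta'$ we have $\tau_{f_n}(2r)\le2Kr/n<\delta$. Apply Theorem 4 and (1). ∎

The condition on ties usually comes for free. Call $(f_n)$ *piecewise linear* if the winner is determined by the signs of finitely many linear forms in $s$, in a way that does not depend on $n$. This is essentially the class of generalized scoring rules (Xia and Conitzer, 2008; Mossel et al., 2013). It contains all the rules named in Section 2.

**Proposition 6.** *A sequence $(f_n)$ has rare ties in each of the following cases:*

*(a) it is piecewise linear;*

*(b) it is monotone and satisfies positive involvement;*

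*(c) it is monotone and $m=3$.*

Part (a) is a standard estimate; compare Slinko (2006). The proofs are in the appendix.

### 5.3 Three and four candidates

With few candidates, monotonicity alone limits how the winning regions can be interleaved. For two candidates $x\ne z$, call a ballot *extreme* if it ranks $z$ first and $x$ last.

**Lemma 7.** *Let $m\in\{3,4\}$, let $f$ be monotone, and let $s,t\in\Sigma_n$. Suppose that $f(s)=x$, and that $s(B)\le t(B)$ for every ballot $B$ that is not extreme. If $m=4$, suppose also that $s_{uw}=t_{uw}$, where $u,w$ are the other two candidates. Then $z$ wins neither at $t$ nor at any state obtained from $t$ by raising $x$.*

*Proof.* Match each non-extreme ballot of $s$ with an identical ballot of $t$, and match the extreme ballots of $s$ with the rest of $t$. When $m=4$, the equality $s_{uw}=t_{uw}$ lets us do this so that matched ballots agree on $u$ versus $w$.

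Suppose that $z$ wins after $x$ has been raised in zero or more ballots of $t$. Now move $z$ to the top of each ballot that is matched with an extreme one. Then $z$ still wins. But every ballot now either equals its partner in $s$ or is obtained from it by raising $x$. So $x$ wins, a contradiction. ∎

**Theorem 8.** *Let $m=3$. If $7r\le\varepsilon n$ and $18r+3\le n$, then every $\varepsilon$-admissible rule has an $r$-safe manipulation.*

*Proof.* Suppose not. Use the empty background, and name the candidates so that $\theta_{ab}+\theta_{bc}+\theta_{ca}\le\frac32(n+1)$. Call a state $s$ *cyclic* if $s_{ab}\ge\theta_{ab}$, $s_{bc}\ge\theta_{bc}$ and $s_{ca}\ge\theta_{ca}$.

If $a$ wins at a cyclic state $s$, then $b\in W(s,r)$, since otherwise Lemma 3 would elect $c$. The same holds after rotating the names. Applying this twice shows that if all states within distance $r$ of $s'$ are cyclic, then $W(s',2r)=\{a,b,c\}$.

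Choose integers $\alpha,\beta,\gamma\ge4r$ with sum $n$ such that
$$\alpha\le n-\theta_{ca}-3r,\qquad\beta\le n-\theta_{ab}-3r,\qquad\gamma\le n-\theta_{bc}-3r.$$
This is possible. Seriousness gives $\theta_{xy}\le n-7r$, so each upper bound is at least $4r$. The upper bounds sum to at least $\frac32(n-1)-9r\ge n$, and $12r\le n$.

Let $s=\alpha\cdot abc+\beta\cdot bca+\gamma\cdot cab$. After a rotation, $f(s)=a$. Put
$$s'=(\alpha+2r)\cdot abc+(\beta-4r)\cdot bca+(\gamma+2r)\cdot cab.$$
All states within distance $r$ of $s'$ are cyclic, so $b$ wins at some $t$ within distance $2r$ of $s'$. Then $s(B)\le t(B)$ for all $B\ne bca$. This contradicts Lemma 7 with $x=a$ and $z=b$. ∎

With four candidates, near-ties need not be rare. A monotone rule may choose between $a$ and $b$, throughout a large region, by the parity of $s_{cd}$. Such devices still do not prevent safe manipulation.

**Theorem 9.** *Let $m=4$. For every $\varepsilon$ there is $\delta>0$ such that every $\varepsilon$-admissible rule has an $r$-safe manipulation whenever $r+1\le\delta n$.*

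The proof is in the appendix. It shows that three candidates cannot be interleaved throughout a region, and that interleaving two does not remove the cycle of thresholds.

### 5.4 Five or more candidates

A rule with two spare candidates can use their relative order as a source of randomness that no winner controls. In the *majority tournament*, $x$ beats $y$ if $s_{xy}>s_{yx}$, with ties broken by a fixed order.

**Proposition 10.** *For all $m\ge5$ and $n\ge3$ there is a rule that is $\varepsilon$-admissible for every $\varepsilon<1/2$, and under which every truthful state is an $r$-equilibrium for every $r\ge2$.*

*Proof.* We derandomize the rule "the Condorcet winner if there is one, and otherwise everybody" (see Gärdenfors, 1976). If one of $a,b,c$ beats the other two, call it the *leader* and elect it. Otherwise elect $a$, $b$ or $c$ according to $s_{de}\bmod3$.

The triple $\{a,b,c\}$ is serious. Raising the winner does not change $s_{de}$, does not end its own lead, and does not create another leader. So the rule is monotone.

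Suppose that a lie pays at some $t'$ within distance $r$ of the poll $t$. Choose a set of between $2$ and $r$ voters outside which $t$ and $t'$ agree. By exchanging $d$ and $e$ in the ballots of two of them, we obtain three states that realize all residues of the count of $d$ over $e$. These include $t'$, lie within distance $r$ of $t$, and agree on the comparisons among $a,b,c$. Over the three states, any ballot of our voter either elects the same leader three times or elects each of $a,b,c$ once.

- If neither ballot produces a leader, they produce the same outcomes in a different order. A gain then implies a loss.
- If the truth produces a leader $x$, the lie must make some $y$ beat $x$, where $y$ is the new leader if there is one. The voter then prefers $x$ to $y$, and the lie elects $y$ in at least one state.
- If only the lie produces a leader $y$, it reverses a defeat of $y$ by some $x$. The voter then prefers $x$ to $y$, and the truth elects $x$ in one state.

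In each case the lie is harmful in some possible state. ∎

For $m=4$, the same argument works with the number of ballots ranking $d$ first in place of $s_{de}$, except that the rule is no longer monotone. So monotonicity cannot be dropped from Theorem 9.

The rule in Proposition 10 never elects $d$ or $e$, and one might hope to restore the impossibility by requiring all candidates to be serious. This fails when there are many candidates. The *Smith set* is the smallest nonempty set whose members beat all non-members. A rule that always elects from it is Condorcet-consistent, and all its triples are $\varepsilon$-serious for every $\varepsilon<1/2$.

**Theorem 11.** *For every $m\ge75$ there is $r_0$ such that, for all sufficiently large $n$, some anonymous monotone rule always elects from the Smith set and has no $r_0$-safe manipulation.*

The proof is in the appendix. This conclusion is weaker than that of Proposition 10. Every profitable lie backfires nearby, but we do not claim that every truthful state is an equilibrium.

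## 6. Discussion

### 6.1 The results and the desiderata

Among admissible rules, inaccurate polls offer the designer little. With at most four candidates, some manipulation is safe at linear radius. With more candidates, a rule without $2r$-safe manipulations, where $r+1\le\delta n$, must leave a constant fraction of all states within $2r$ ballots of a different winner. The order $n$ of the radius is the best possible, since at $r=n-1$ the voter has no information.

Meir et al. (2014) found in simulations of Plurality that strategic activity first rises with $r$ and then falls. Corollary 5 shows that a rise occurs under every admissible rule with rare ties, and determines its order. Our count is over uniformly distributed states, which is not one of the distributions they simulated.

### 6.2 Beliefs and rationality

The impossibility results depend little on the voter's attitude to risk. An $r$-safe manipulation dominates the truth on every information set that contains the poll and lies within distance $r$ of it. It also strictly raises expected utility, for any utility consistent with the voter's ranking, under any belief on that ball that gives the poll positive probability.

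### 6.3 Conclusion and future work

For admissible rules, the Gibbard–Satterthwaite theorem survives errors in a constant fraction of the ballots, provided that ties are rare or there are at most four candidates.

Three questions remain open. The constants in Theorem 4 are very small for large $m$, and Theorem 9 gives no explicit constant. We do not know the least $m$ for which the conclusion of Theorem 11 holds; it lies between 5 and 75. Finally, our arguments do not cover non-monotone rules such as instant runoff, and it would be useful to find a weaker axiom that does.

## Appendix A. Proofs

### A.1 Proof of Proposition 6

We may assume $r\ge1$. Fix a nonzero integer vector $v$ whose coordinates sum to zero. A *$v$-line* is a nonempty set of the form $\{s+iv:i\in\mathbb Z\}\cap\Sigma_n$. The last state of a $v$-line has a coordinate smaller than $\|v\|_\infty$, so there are $O(|\Sigma_n|/n)$ such lines. It therefore suffices to cover the near-ties by boundedly many sets, each meeting every $v$-line in $O(r)$ states for a suitable $v$.

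(a) If $|W(s,r)|\ge2$, one of the linear forms $\varphi$ takes different signs within distance $r$ of $s$. Then $|\varphi(s)|=O(r)$, and $\varphi$ has different coefficients at some ballots $B$ and $B'$. Take $v=B-B'$.

For (b) and (c), fix candidates $x\ne z$. We choose $v$ so that $z\in W(s,r)$ and $x\in W(s+iv,r)$ cannot both hold when $i\ge4r$. Each $v$-line then has at most $4r$ states at which both candidates are possible winners. Suppose to the contrary that $z$ wins at $s^z$, within distance $r$ of $s$, and that $x$ wins at $s^x$, within distance $r$ of $s+iv$. The positive and negative parts of $s^x-s^z-iv$ each sum to at most $2r$.

(b) Let $v$ be $+1$ on ballots ranking $z$ first, $-1$ on ballots ranking $x$ first, and $0$ elsewhere. Consider the ballots that rank neither first. Where $s^x$ has more copies than $s^z$, move $x$ to the top of the surplus copies. Where $s^z$ has more, move $z$ to the top of its surplus copies. This changes at most $2r$ ballots in each state and preserves both winners.

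The two states now agree on these ballots. Since $i\ge4r$, we have $s^x\le s^z$ on ballots ranking $x$ first, and $s^x\ge s^z$ on ballots ranking $z$ first. Their coordinatewise maximum arises from $s^x$ by adding ballots that rank $x$ first, and from $s^z$ by adding ballots that rank $z$ first. This contradicts positive involvement.

(c) Let $v$ be $+5$ on the extreme ballot and $-1$ on the other five. Then $s^x\le s^z$ on all non-extreme ballots, contradicting Lemma 7. ∎

### A.2 Proof of Theorem 9

Suppose the theorem fails for some $\varepsilon$. Then there are $\varepsilon$-admissible rules $f_j$, with $n_j$ voters and no $r_j$-safe manipulation, such that $(r_j+1)/n_j\to0$. Call the serious candidates $a,b,c$ and the fourth candidate $d$. As before, $x,y,z$ denote $a,b,c$ in any order.

**Passing to the limit.** Let $\Delta$ be the simplex of distributions on the 24 ballots. Write $s_j\to p$ when $s_j/n_j\to p$. By compactness we may pass to a subsequence along which, for each candidate $w$, the set $\{s/n_j:f_j(s)=w\}$ is always empty or converges in Hausdorff distance to a closed set. Call the limit $K_w$, taking $K_w=\emptyset$ in the first case. Put $V(p)=\{w:p\in K_w\}$, which is nonempty for every $p$.

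If $w\in V(p)$, there are states $s_j\to p$ at which $w$ wins. If $w\notin V(p)$, then for all large $j$, $w$ wins nowhere in a fixed neighbourhood of $p$.

Suppose that $s_j\to p$, and that $q$ is obtained from $p$ by moving mass between ballots. The same moves can be made in $s_j$ up to $o(n_j)$ voters, giving states that converge to $q$. In particular, the property $w\in V(p)$ is preserved by raising $w$.

Write a point of $\Delta$ as $(\pi,\sigma)$. Here $\pi$ lists the masses of the 18 ballots that do not rank $d$ last, and $\sigma$ is the normalized distribution of the remaining mass on the six plain ballots. Let $\Pi$ be the open set of strictly positive $\pi$ with total mass below $\varepsilon/2$. For $\pi\in\Pi$, seriousness gives $d\notin V(\pi,\sigma)$. Define
$$\ell_{xy}(\pi)=\min\{\lambda\in[0,1]:\ x\in V(\pi,\ \lambda\cdot xyz+(1-\lambda)\cdot yxz)\}.$$
Seriousness gives $0<\ell_{xy}<1$. It also gives $V\subseteq\{x,y\}$ on this segment, so
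$$\ell_{xy}+\ell_{yx}\le1.\tag{4}$$

**Claim 1.** *Let $\pi\in\Pi$ and $z\notin V(\pi,\sigma)$. Then $x\in V(\pi,\sigma)$ if and only if $\sigma_{xy}\ge\ell_{xy}(\pi)$.*

Lower $z$ to third place in $\sigma$, along a path made of adjacent swaps. Neither $z$ nor $d$ belongs to $V$ anywhere on this compact path. For large $j$, therefore, only $x$ and $y$ win in a fixed neighbourhood of it. As $r_j=o(n_j)$, Lemma 2 shows that swaps of $z$ with $x$ or $y$ near the path do not change the winner. Carrying states along the path in either direction shows that $V$ is the same at its two ends. At the final end, the claim follows from monotonicity and the definition of $\ell_{xy}$.

Call $p=(\pi,\sigma)$ *generic* if $\pi\in\Pi$, $\sigma$ is strictly positive, and $V$ is constant near $p$. The boundaries of the closed sets $K_w$ are nowhere dense, so generic points are dense among the points with $\pi\in\Pi$.

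Let $v^{xz}$ be $+11$ on the two ballots that rank $z$ first and $x$ last, and $-1$ on the other 22. Adding a multiple of $v^{xz}$ changes neither the total mass nor the mass that ranks $y$ above $d$.

**Claim 2.** *If $p$ is generic, then $V(p)\ne\{a,b,c\}$.*

Suppose otherwise, and fix a small $\eta>0$. For each $(x,z)\in\{(a,c),(b,a),(c,b)\}$, choose states $s^x_j\to p+\eta v^{xz}$ at which $x$ wins. Then choose $t_j\to p$ with
$$(t_j)_{bd}=(s^a_j)_{bd},\qquad(t_j)_{cd}=(s^b_j)_{cd},\qquad(t_j)_{ad}=(s^c_j)_{ad}.$$
To find $t_j$, start from any sequence converging to $p$. Each equality is then off by $o(n_j)$. An adjacent swap changes only one pairwise count, and every ballot has $\Theta(n_j)$ copies, so the errors can be corrected separately.

For large $j$, Lemma 7 applies to each $s^x_j$ together with $t_j$. It shows that none of $c,a,b$ wins at $t_j$. Neither does $d$, a contradiction.

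**Claim 3.** *Let $p$ be generic, with $x\in V(p)$ and $z\notin V(p)$. If $q$ is obtained from $p$ by raising $x$, then $z\notin V(q)$.*

Suppose that $z$ wins at states $t'_j\to q$. Lower $x$ in them to obtain states $t_j\to p$. For small $\eta>0$, choose $s_j\to p+\eta v^{xz}$ at which $x$ wins. With $o(n_j)$ adjacent swaps of $y$ and $d$, arrange that $(s_j)_{yd}=(t_j)_{yd}$. Only $x$ and $y$ win near $p+\eta v^{xz}$, so by Lemma 2 these swaps keep $x$ the winner. For large $j$, Lemma 7 now says that $z$ does not win at $t'_j$, a contradiction.

**Choosing a cycle.** Since $K_x$ is closed, $\ell_{xy}$ is lower semicontinuous on $\Pi$. By Baire's theorem, a lower semicontinuous real function on an open subset of Euclidean space is continuous outside a meagre set. Fix $\pi^0\in\Pi$ at which all six functions are continuous, and evaluate them there. Name the candidates so that
$$L:=\ell_{ab}+\ell_{bc}+\ell_{ca}\ \le\ L':=\ell_{ba}+\ell_{cb}+\ell_{ac}.$$
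By (4), $L\le3/2$. We also have
$$\ell_{ab}+\ell_{ca}<1+\ell_{cb},\tag{5}$$
together with its two rotations. Indeed, if (5) failed then $L>1$, while (4) would give $L'\le2-\ell_{ab}-\ell_{ca}+\ell_{cb}\le1$.

We claim that there are $\alpha,\beta,\gamma>0$ with sum 1 such that
$$\ell_{ab}-\ell_{cb}<\alpha<1-\ell_{ca},\qquad\ell_{bc}-\ell_{ac}<\beta<1-\ell_{ab},\qquad\ell_{ca}-\ell_{ba}<\gamma<1-\ell_{bc}.\tag{6}$$
Each upper bound is positive, and by (5) it exceeds the corresponding lower bound. The upper bounds sum to $3-L>1$. Every subset of the lower bounds sums to less than 1. For one bound this is clear, for two it follows from (5), and all three sum to $L-L'\le0$. So the positive parts of the lower bounds sum to less than 1, which proves the claim.

**The contradiction.** Put $\sigma^0=\alpha\cdot abc+\beta\cdot bca+\gamma\cdot cab$. By (6),
$$\sigma^0_{ab}>\ell_{ab}\qquad\text{and}\qquad\ell_{ca}-\gamma<\min(\beta,\ell_{ba}).$$
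Choose $\beta'\in[0,\beta]$ with $\ell_{ca}-\gamma<\beta'<\ell_{ba}$. Raise $a$ to the top in a fraction of the $bca$ ballots, leaving mass $\beta'$ on them. The resulting distribution $\sigma'$ satisfies
$$\sigma'_{ba}=\beta'<\ell_{ba},\qquad\sigma'_{ca}=\beta'+\gamma>\ell_{ca}.\tag{7}$$

These inequalities are strict, and the $\ell_{xy}$ are continuous at $\pi^0$. So at every $(\pi,\sigma)$ close enough to $(\pi^0,\sigma^0)$ we still have $\sigma_{ab}>\ell_{ab}(\pi)$, and raising $a$ in the same fraction of the $bca$ ballots still gives the two inequalities in (7). The same holds for both rotations of the names, because (6) is invariant under rotation.

Choose a generic $p=(\pi,\sigma)$ that is close enough for all three rotations. By Claim 2, one of $a,b,c$ is missing from $V(p)$, and after a rotation it is $c$. Claim 1 gives $a\in V(p)$. Raise $a$ as above to obtain $q=(\pi,\sigma')$. Then:

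- $c\notin V(q)$, by Claim 3;
- hence $b\notin V(q)$, by Claim 1 and $\sigma'_{ba}<\ell_{ba}(\pi)$;
- hence $c\in V(q)$, by Claim 1 and $\sigma'_{ca}>\ell_{ca}(\pi)$.

This is a contradiction. ∎

### A.3 Proof of Theorem 11

The construction combines the strategic robustness of the Smith set (see Brandt and Lederer, 2023) with the idea of impartial selection (Holzman and Moulin, 2013). No candidate's position will affect the random signal that lets it win.

**The rule.** Divide the candidates into $k=\lfloor m/3\rfloor\ge25$ blocks, each with at least three members. Fix a knockout bracket in which each block is a subtree and the part above the blocks has depth $h=\lceil\log_2k\rceil$. Note that $4(h+1)<k$. Matches are decided by the majority tournament $T$. The winner of the bracket, called the *champion*, belongs to the Smith set $S(T)$.

For a pair $P$ of candidates, let $Z_P$ consist of $P$ and the winners of all maximal subtrees disjoint from $P$. The champion always belongs to $Z_P$. Each such subtree either lies inside a block that meets $P$, or is a union of whole blocks. At most $2h$ of them are of the second kind. So $Z_P$ meets at most $2(h+1)$ blocks, and the number of blocks it meets does not depend on $T$.

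List the pairs as $P_0,\dots,P_{D-1}$, where $D=\binom m2$. In each block fix three candidates, and count the ballots that rank the first of them between the other two. The block *names* $P_i$ if this count is $2i$ or $2i+1$ modulo $2D+1$. A pair $P$ is *active* if every block disjoint from $Z_P$ names $P$. Since $4(h+1)<k$, at most one pair is active.

If a pair is active, and the member that beats the other belongs to $S(T)$, elect that member. Otherwise elect the champion. The winner is always in the Smith set.

**Monotonicity.** Raising a member of the Smith set keeps it in that set and adds no new members.

Suppose that $x$ wins through the active pair $P$. Raising $x$ changes neither $Z_P$ nor the count of any block disjoint from $Z_P$. So $x$ still wins.

Suppose instead that the champion $w$ wins by default. Raising $w$ changes no match, and hence no set $Z_P$. Since $w\in Z_P$ for every $P$, it does not change which pair is active, if any. An active pair has both members outside the Smith set, and they remain outside. So $w$ still wins.

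**Setting the residues.** Suppose that a voter with preference $B$ gains by reporting $B'$ at $t$. Let $T$ and $T'$ be the tournaments of $t+B$ and $t+B'$. We show that every vector of block residues occurs at some state within a distance $r_0=r_0(m)$ of $t$, with the same two tournaments.

By Gordan's lemma, the nonnegative integer solutions of a homogeneous integer linear system are generated under addition by finitely many solutions. So there is $G=G(m)$ such that, in any dimension up to $D$, every zero-sum multiset of $\{-1,0,1\}$-vectors splits into nonempty zero-sum parts of size at most $G$. Put $r_0=4DG$.

Let $J$ be the set of pairs whose majority margin in $t$ has absolute value at most $r_0+1$. We find an even number of ballots, between $4D$ and $r_0$, whose margins on $J$ sum to zero. If $J$ is empty, take any $4D$ ballots. Otherwise, represent each ballot by its $\pm1$ vector on $J$. Add at most $D(r_0+1)$ signed unit vectors to make the total zero, and split the result as above. There are at least $(n-1)/G$ parts, so for large $n$ some $4D$ of them contain no added vector. Take their union. Its size is even, because its $\pm1$ entries sum to zero.

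Replace these ballots by pairs of mutually reversed ballots. Margins on $J$ are unchanged. All other margins keep their sign and have absolute value at least 2. Thus $T$ and $T'$ are preserved.

There are at least $2D$ new pairs of ballots. Each can contribute $0$ or $2$ to the count of each block, independently across blocks. Since $2D+1$ is odd, every vector of residues can be obtained. The outcome depends only on the tournament and the residues, so it remains to find a residue vector at which the lie is harmful.

**Finding a loss.** Put $S=S(T)$ and $S'=S(T')$. Call $(y,x)$ *flipped* if $y$ beats $x$ in $T$ and $x$ beats $y$ in $T'$. In that case $y\succ_Bx$.

*Case 1: no flipped pair has $y\in S$.* Then no flipped pair meets $S$, so $S'=S$. By induction, every subtree containing a member of $S$ has the same winner under $T$ and $T'$. In particular the champion is the same.

Each pair, when active, therefore leads to the same outcome under both ballots. It is also active for equally many residue vectors under both. Indeed, the voter's own ballot only shifts the residues, and the number of blocks disjoint from $Z_P$ is fixed. So each candidate wins for equally many residue vectors under $B$ as under $B'$. The gain at the residues of $t$ forces a loss at some other residue vector.

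*Case 2: some flipped pair $(y_0,x_0)$ has $y_0\in S$.* We claim that some flipped pair $(y,x)$ has both $y\in S$ and $x\in S'$.

Suppose not. Then $x_0\notin S'$, and so $y_0\in S\setminus S'$. Every member of $S'$ beats every member of $S\setminus S'$ in $T'$, and by our supposition also in $T$. In particular it beats $y_0$ in $T$, so $S'\subsetneq S$. The members of $S'$ then beat all non-members in $T$. This contradicts the minimality of $S$ and proves the claim.

Let $\{x,y\}=P_i$, and set every residue to $2i$. The voter's own ballot adds $0$ or $1$ to each count, so $P_i$ is active under both ballots. The truth elects $y$ and the lie elects $x$, which is a loss.

In both cases the lie is harmful within distance $r_0$ of $t$, so it is not $r_0$-safe. ∎
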